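# On the complexity of the fast deterministic block Kaczmarz method for linear systems with random solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The fast deterministic block Kaczmarz (FDBK) method replaces the pseudoinverse in the greedy block Kaczmarz (GBK) method by one linear combination of the selected rows. In tests with random solutions, the two methods take similar numbers of iterations. We prove that this can fail almost as badly as the known upper bound allows. For arbitrarily large $n$ and any distribution of the nonzero solution, we construct a matrix with $n$ columns, polynomially many unit rows and condition number at most $1+1/n$ on which, with high probability, GBK terminates in one step while FDBK needs $\Omega(n/\ln n)$ steps to reach relative squared error $0.4$. More generally, for polynomially bounded condition numbers and all tolerances $\varepsilon$ between a small constant and $n^{-O(1)}$, the known bound $\|A\|_F^2\lambda_{\min}(A^TA)^{-1}\ln(1/\varepsilon)$ is attained for random solutions within a factor $O(\ln n)$. The lower bounds persist when the greedy parameter is chosen adaptively or at random in a fixed compact subset of $(0,1)$.

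**Keywords** Consistent linear systems · Kaczmarz method · Greedy blocks · Random solutions · Lower bounds

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 65Y20 · 60D05

## 1 Introduction

This paper concerns the number of iterations that greedy block Kaczmarz methods need on a consistent system

$$Ax=b,\qquad b=Ax_\star, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank and rows of unit length. We start from $x_0=0$ and write

$$r_k=b-Ax_k,\quad M_k=\|r_k\|_\infty,\quad \rho_k=\frac{\|r_k\|_2}{\sqrt m},\quad \mathrm{RSE}_k=\frac{\|x_k-x_\star\|_2^2}{\|x_\star\|_2^2}.$$

Block Kaczmarz methods go back to Elfving [6]. Their greedy versions use the block $\tau_k=\{i: |r_k^{(i)}|\ge t_k\}$ for some threshold $t_k$. The standard choice, due to Bai and Wu [1, 2], is

$$t_k^2=\theta M_k^2+(1-\theta)\rho_k^2 . \tag{1.2}$$

The greedy block Kaczmarz (GBK) method of Niu and Zheng [10] enforces all the selected equations:

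$$x_{k+1}=x_k+A_{\tau_k}^\dagger (r_k)_{\tau_k}. \tag{1.3}$$

The fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [4] takes $\theta=1/2$ and enforces only one combination of them:

$$x_{k+1}=x_k+\frac{\eta_k^Tr_k}{\|A^T\eta_k\|_2^2}A^T\eta_k, \tag{1.4}$$

where $\eta_k=\sum_{i\in\tau_k}r_k^{(i)}e_i$. This is an extrapolated averaged step in the sense of Necoara [8]. Related pseudoinverse-free greedy methods were proposed by Miao and Wu [7] and by Xiao, Yin and Zheng [14].

Put $\chi(A)=\|A\|_F^2/\lambda_{\min}(A^TA)$. Chen and Huang proved that FDBK reaches $\mathrm{RSE}_k\le\varepsilon$ within

$$\lceil\chi(A)\ln(1/\varepsilon)\rceil \tag{1.5}$$

iterations. This is also the bound for the randomized Kaczmarz method [11], which uses one row per iteration. The finer estimates in [4, 14] depend on the blocks produced during the run. The experiments in [4], which use Gaussian random solutions, look much better than (1.5). On well-conditioned matrices FDBK typically needs tens of iterations, and on no test matrix does it need more than $2.4$ times as many as GBK.

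Two questions follow. Can (1.5) be substantially improved when the solution is random? Is the cost of dropping the pseudoinverse then moderate, at least for well-conditioned matrices? We answer both in the negative for overdetermined systems with $m\le n^{O(1)}$.

- Theorem 4.1 gives matrices with $\mathrm{cond}(A)\le1+1/n$ on which, with probability at least $1-1/n$ over the solution, GBK terminates in one step while FDBK has $\mathrm{RSE}_k\ge0.4$ for $\Omega(n/\ln n)$ steps.
- Theorem 4.2 shows that (1.5) is attained in the same sense within a factor $O(\ln n)$. It covers all polynomially bounded condition numbers and all tolerances from a small constant down to $n^{-O(1)}$. Again GBK terminates in one step.

Both results allow arbitrary choices of $\theta$ at each step from a fixed compact subset of $(0,1)$, and a wide class of weights in $\eta_k$. The matrices are specially constructed, and the exponent in the bound on $m$ is large.

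The closest lower bounds that we know concern the randomized method [11] and cyclic methods [12, 15], whose row choices do not depend on the residual. We know of no earlier lower bound for greedy block methods with random solutions. The difficulty is that a random solution produces many nearly maximal residuals, so the blocks are large. Our construction keeps the blocks large and makes their *sum* uninformative. The mass of a spherical cap depends exponentially on the dimension, so a group of rows whose residuals are a few percent larger than the others determines $A^T\eta_k$ almost completely. We make this advantage pass from one group to the next. The groups are coupled by tridiagonal or nearly tridiagonal Gram matrices, in the spirit of Nesterov's lower bound for first-order methods [9].

Section 2 defines the class of methods and gives three basic properties. Section 3 reduces lower bounds for random solutions to a deterministic problem about projections. Section 4 solves that problem, and Section 5 concludes.

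We write $A^{(i)}$ for the $i$th row of $A$, $A_\tau$ for a row submatrix, $A^\dagger$ for the pseudoinverse and $e_i$ for a coordinate vector. We often identify $\mathbb R^{Ld}$ with $\mathbb R^{L\times d}$, with inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. An unmarked norm is the Euclidean or Frobenius norm, and $s_+=\max\{s,0\}$.

## 2 A class of pseudoinverse-free greedy block methods

Fix $\delta\in(0,1/2]$. A *$\delta$-admissible run* is any sequence that Algorithm 1 can produce. The choices in Steps 1 and 3 may be random, and may depend on the past or even on $x_\star$.

---

**Algorithm 1** Pseudoinverse-free greedy block Kaczmarz method.

**Input:** $A$, $b$ and $x_0=0$.

**for** $k=0,1,\dots$ while $r_k\ne0$ **do**

**Step 1:** Choose $t_k$ with $\delta M_k\le t_k\le\min\{M_k,\ (1-\delta)M_k+\rho_k\}$.

**Step 2:** Set $\tau_k=\{i:|r_k^{(i)}|\ge t_k\}$.

**Step 3:** Choose a positive nondecreasing function $\varphi_k$ on $[t_k,M_k]$ with $\varphi_k(M_k)\le n\varphi_k(t_k)$, and set
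$$\eta_k=\sum_{i\in\tau_k}\operatorname{sign}(r_k^{(i)})\,\varphi_k(|r_k^{(i)}|)\,e_i .$$

**Step 4:** Compute $x_{k+1}$ by (1.4).

**end for**

---

FDBK is $1/4$-admissible, with $\varphi_k(s)=s$. For $n\ge1/\delta$, the class also contains the rule (1.2) and the rule $t_k^2=\theta M_k^2$ of [14], with any $\theta=\theta_k\in[\delta^2,(1-\delta)^2]$.

Let $E_k=x_\star-x_k$. The first property extends the bound (1.5) of [4] to the whole class.

**Property 1** *The unit vector $D_k=A^T\eta_k/\|A^T\eta_k\|$ is well defined, and*

$$E_{k+1}=E_k-\langle D_k,E_k\rangle D_k,\qquad \|E_{k+1}\|^2\le\bigl(1-\delta^2/\chi(A)\bigr)\|E_k\|^2 .$$

*Proof* We have $\langle A^T\eta_k,E_k\rangle=\eta_k^Tr_k\ge t_k\|\eta_k\|_1>0$. Hence $D_k$ exists and (1.4) has the stated form. Since $\|A^T\eta_k\|\le\|\eta_k\|_1$, we get $\langle D_k,E_k\rangle^2\ge t_k^2\ge\delta^2\rho_k^2\ge\delta^2\|E_k\|^2/\chi(A)$. □

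The second property removes the weights from the analysis. Define

$$g_k(s)=\sum_{i:\,|r_k^{(i)}|\ge s}\operatorname{sign}(r_k^{(i)})\,(A^{(i)})^T .$$

**Property 2** *Let $D$ be a unit vector and $\beta$ a nonnegative function with $\beta(t_k)>0$. If $\|g_k(s)-\beta(s)D\|\le\gamma\beta(t_k)$ for all $s\in[t_k,M_k]$, then*

$$\bigl\|E_{k+1}-(E_k-\langle D,E_k\rangle D)\bigr\|\le4n\gamma\|E_k\| .$$

*Proof* Normalize $\varphi_k(t_k)=1$. Let $s_0=t_k$, and let $s_1<s_2<\cdots$ be the residual moduli exceeding $t_k$. Then $A^T\eta_k=\sum_lc_lg_k(s_l)$, where $c_0=1$, $c_l=\varphi_k(s_l)-\varphi_k(s_{l-1})\ge0$ and $\sum_lc_l\le n$. Thus $A^T\eta_k$ lies within $n\gamma\beta(t_k)$ of $\beta' D$ for some $\beta'\ge\beta(t_k)$. It follows that $\|D_k-D\|\le2n\gamma$, and Property 1 gives the claim. □

The third property supplies the groups of rows. For $\omega$ uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, the coordinate $\omega^{(1)}$ has density proportional to $(1-s^2)^{(d-3)/2}$. Integration gives, for $s\ge0$,

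$$\psi(s):=\mathbb E\bigl[|\omega^{(1)}|\,\mathbf 1_{\{|\omega^{(1)}|\ge s\}}\bigr]=\psi(0)\,(1-s^2)_+^{(d-1)/2},\qquad \psi(0)\ge1/d. \tag{2.1}$$

**Property 3** *For $0<\nu<1$ there is a set $\Omega$ of $\mu$ unit vectors in $\mathbb R^d$, with $\nu^{-2}\le\mu=O(d^2\nu^{-2})$, such that any $d$ of them are linearly independent and, for all $z\ne0$ and $s>0$,*

$$\Bigl\|\frac1\mu\sum_{\omega\in\Omega:\,|z^T\omega|\ge s}\operatorname{sign}(z^T\omega)\,\omega-\psi\Bigl(\frac s{\|z\|}\Bigr)\frac z{\|z\|}\Bigr\|\le\nu . \tag{2.2}$$

*Proof* Draw $\mu$ independent uniform points. The independence condition holds almost surely, and by symmetry the subtracted vector in (2.2) is the expectation of the average.

Intersections of two closed half-spaces have VC dimension $O(d)$. For a class of VC dimension $v$, the expected uniform deviation of empirical from true probabilities is $O(\sqrt{v/\mu})$ [13, Theorem 8.3.23]. Fix a sample whose deviation on these intersections is $O(\sqrt{d/\mu})$. Since

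$$\omega^{(l)}=\int_0^1\bigl(\mathbf 1_{\{\omega^{(l)}\ge u\}}-\mathbf 1_{\{\omega^{(l)}\le-u\}}\bigr)\,du,$$

each coordinate of the difference in (2.2) is at most four times this deviation. Its norm is therefore $O(d/\sqrt\mu)$. □

## 3 Reduction to a chain of projections

Fix $p\ge1$. Consider the following data in $\mathbb R^L$:

- an orthogonal projector $Q$ of rank at most $L/2$;
- unit vectors $a_1,\dots,a_J$ with $J\le L$, and unit vectors $h_1,\dots,h_L$;
- indices $j_1,\dots,j_T\in\{1,\dots,J\}$ with $T\le L^p$.

Set

$$X_1=Q,\qquad X_{k+1}=(I-a_{j_k}a_{j_k}^T)X_k,\qquad y_k=\|X_k^Ta_{j_k}\|,\qquad H=\sum_{l=1}^Lh_lh_l^T .$$

We call these data a *$(\delta,p)$-chain* if the following conditions hold for $1\le k\le T$.

- **(C1)** $y_k\ge L^{-p}$, and $\|X_k^Ta_j\|\le0.95\,y_k$ for all $j\ne j_k$.
- **(C2)** $\|X_k^Th_l\|\le p\,y_k$ for all $l$.
- **(C3)** $\|(I-Q)X_k\|_F\le\delta\sqrt L\,y_k/25$.
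- **(C4)** The vectors $a_j$ together with $\ker Q$ span $\mathbb R^L$, and $H\succeq L^{-p}I$.

**Theorem 3.1** *There are constants $K$ and $C$, depending only on $\delta$ and $p$, such that the following holds for all sufficiently large $L$. Put $d=\lceil K\ln L\rceil$ and $n=Ld$. Given a $(\delta,p)$-chain in $\mathbb R^L$ and a distribution of $x_\star$ on $\mathbb R^n\setminus\{0\}$, there is a matrix $A\in\mathbb R^{m\times n}$ with unit rows and $m\le n^C$ such that*

$$\frac{\mathrm{cond}(A)^2}{\mathrm{cond}(H)}\quad\text{and}\quad\frac{\chi(A)\lambda_{\min}(H)}{n}\quad\text{lie in}\quad\Bigl[\frac1{1+1/n},\,1+\frac1n\Bigr], \tag{3.1}$$

*and, with probability at least $1-1/n$ over $x_\star$:*

*(i) every $\delta$-admissible run satisfies $\mathrm{RSE}_k\ge0.9\,\|X_k\|_F^2/L$ for $1\le k\le T$;*

*(ii) for every $t_0$ allowed in Step 1, $A_{\tau_0}$ has rank $n$, so that (1.3) gives $x_1=x_\star$.*

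*Proof* We choose $K$ large and then $L$ large. Since $n\le L^2\le e^{2d/K}$, any fixed power of $n$ is negligible against $e^{cd}$ whenever $c>0$ depends only on $\delta$ and $p$. We first take $x_\star=Z$, an $L\times d$ matrix with independent standard Gaussian entries.

**The matrix.** Take $\Omega$ from Property 3 with $\nu=(\delta/8)^d$. By (2.1),

$$\psi(s)\ge d^{-1}(\delta/4)^{d/2}\ge e^d\nu\qquad(0\le s\le1-\delta/4). \tag{3.2}$$

The sum in (2.2) consists of unit vectors. Hence, for $z\ne0$,

$$\#\{\omega\in\Omega:|z^T\omega|\ge(1-\delta/4)\|z\|\}\ge\mu(e^d-1)\nu\ge1/\nu\ge n. \tag{3.3}$$

The rows of $A$, viewed as $L\times d$ matrices, are of three kinds.

1. *Link rows:* $a_j\omega^T$ for $j\le J$ and $\omega\in\Omega$.
2. *Filter rows:* $m_1=\lfloor e^{d/2}\rfloor$ independent uniform unit vectors $F_i$ in $\mathcal F=\{Y:QY=0\}$, independent of $Z$. Each is repeated $J\mu$ times. Note that $n':=\dim\mathcal F\ge n/2$.
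3. *Base rows:* $h_le_i^T$ for $l\le L$ and $i\le d$. Each is repeated $m_2=\lceil2nL^pm'\rceil$ times, where $m'=J\mu(1+m_1)$ is the number of rows of the first two kinds.

Then $m\le e^{O(d)}\le n^C$. By (C4),

$$m_2(H\otimes I_d)\preceq A^TA\preceq\Bigl(1+\frac1{2n}\Bigr)m_2(H\otimes I_d),$$

which gives (3.1). All but a fraction $n^{-2}$ of the rows are base rows, so

$$\rho_k\le(\text{largest modulus of a base residual})+M_k/n. \tag{3.4}$$

**A good event.** Put $Z'=(I-Q)Z$, $\xi_i=\langle F_i,Z\rangle=\langle F_i,Z'\rangle$ and $q_0=\lceil e^{\delta d/5}\rceil$. Relabel the $F_i$ so that $|\xi_i|$ is nonincreasing. Let $F_i^\perp$ be the component of $F_i$ orthogonal to $Z'$, and put $S_q=\sum_{i\le q}\operatorname{sign}(\xi_i)F_i^\perp$. We claim that with probability at least $1-1/n$ the following hold for all indices.

- **(G1)** $\bigl|\|Z^Tx\|-\sqrt d\,\|x\|\bigr|\le(\delta/50)\sqrt d\,\|x\|$ for $x=a_j$, $X_k^Ta_j$, $e_l$, $X_k^Te_l$ and $X_k^T(I-Q)e_l$.
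- **(G2)** $|h_l^TZe_i|\le\delta\sqrt d/10$ and $|h_l^TX_kZe_i|\le\delta\sqrt d\,y_k/10$.
- **(G3)** $|\langle F_i,X_kZ\rangle|\le\delta\sqrt d\,y_k/10$.
- **(G4)** $|\xi_1|\le(1+\delta/4)\sqrt d$ and $|\xi_{q_0}|\ge(1-\delta/4)\sqrt d$.
- **(G5)** $\|S_q\|\le\max\{q,q_0\}^{3/4}$, and any $n'$ of the $F_i$ span $\mathcal F$.

Conditions (G1) and (G2) comprise $O(Tn)$ events. Each fails with probability at most $2e^{-cd}$, by Gaussian concentration and (C2).

For (G3), the spherical cap bound [3, Lemma 2.2] states that a uniform unit vector $F\in\mathcal F$ satisfies $\mathbb P(|\langle F,Y\rangle|>u\|Y\|)\le2e^{-n'u^2/2}$ for each $Y\in\mathcal F$. Apply it conditionally on $Z$, with $Y=(I-Q)X_kZ$ and $u=2/\sqrt L$. The total failure probability is at most $2Tm_1e^{-d}$. By (G1) and (C3), $u\|Y\|\le2.02\,\delta\sqrt d\,y_k/25$, which gives (G3).

For (G4), we have $|\|Z'\|^2/n'-1|\le1/d$ except with probability at most $e^{-d}$. Given such a $Z$, the unordered $\xi_i$ are independent, and each is $\|Z'\|$ times a coordinate of a uniform unit vector in $\mathbb R^{n'}$. Since $d\to\infty$ and $d/n'\to0$, the density of that coordinate gives

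$$\mathbb P\bigl(|\xi|\ge x\sqrt d\mid Z\bigr)=e^{-(x^2/2+o(1))d}\qquad\text{for fixed }x>0 .$$

A union bound gives the first half of (G4). The expected number of indices with $|\xi_i|\ge(1-\delta/4)\sqrt d$ is $e^{(\delta/4-\delta^2/32+o(1))d}\ge2q_0$, so Chebyshev's inequality gives the second half. Both failure probabilities are $O(e^{-cd})$.

For (G5), condition on $Z$ and on all the $\xi_i$. The summands of $S_q$ are then independent and centered, with norm at most one. Kolmogorov's maximal inequality gives

$$\mathbb P\Bigl(\max_{q\le2^{l+1}q_0}\|S_q\|>(2^lq_0)^{3/4}\Bigr)\le2(2^lq_0)^{-1/2},$$

and the sum over $l\ge0$ is at most $7q_0^{-1/2}$. The spanning condition holds almost surely. This proves the claim.

From now on we work on this event and fix any admissible run. With $\Delta=L^{-2p-1}$, we prove by induction that

$$\|E_k-X_kZ\|\le k\Delta\qquad(1\le k\le T). \tag{3.5}$$

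Throughout, $\|E_k\|\le\|Z\|\le1.01\sqrt n$.

**The first iteration.** By (G1), (G2) and (G4), $|M_0/\sqrt d-1|\le\delta/4$. By (3.4), $\rho_0\le\delta\sqrt d/5$. Step 1 therefore gives

$$\delta\sqrt d/2\le t_0\le(1-\delta/2)\sqrt d .$$

No base row is selected. Let $q(s)=\#\{i:|\xi_i|\ge s\}$, so that $q(t_0)\ge q_0$. Put

$$D=\frac{Z'}{\|Z'\|},\qquad\beta(s)=\frac{J\mu}{\|Z'\|}\sum_{i\le q(s)}|\xi_i| .$$

There are only $J\mu$ link rows. Hence, for $s\ge t_0$,

$$\|g_0(s)-\beta(s)D\|\le J\mu\bigl(\|S_{q(s)}\|+1\bigr)\le2J\mu\,q(t_0)^{3/4},\qquad\beta(t_0)\ge J\mu\,q(t_0)/n .$$

Property 2 applies with $\gamma=2nq_0^{-1/4}$. Since $Z-\langle D,Z\rangle D=QZ$, we obtain (3.5) for $k=1$.

The selected filter rows span $\mathcal F$, because $q_0\ge n$. Also $t_0\le(1-\delta/4)\|Z^Ta_j\|$ for every $j$. By (3.3) and Property 3, the selected link rows with index $j$ span $\{a_jz^T:z\in\mathbb R^d\}$. Condition (C4) now proves (ii).

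**The later iterations.** Assume (3.5) for some $k<T$, and note that $k\Delta\le y_k/L$. Put $z_j=E_k^Ta_j$ and $R=\|z_{j_k}\|$. The residual of the row $a_j\omega^T$ is $z_j^T\omega$. By (C1) and (G1),

$$R\ge0.98\sqrt d\,y_k,\qquad\|z_j\|\le0.97\sqrt d\,y_k\le0.99R\quad(j\ne j_k).$$

By (G2) and (G3), all base and filter residuals have modulus at most $\delta R/8$. Thus $R/2\le M_k\le R$ by (3.3), and $\rho_k\le\delta R/2$ by (3.4). Consequently

$$u:=t_k/R\in[\delta/2,\ 1-\delta/2],$$

and only link rows are selected.

We have $(1-u^2/0.99^2)_+\le(1-u^2)(1-0.02u^2)$. For $s\ge t_k$ and $j\ne j_k$ with $z_j\ne0$, (2.1) therefore gives

$$\psi(s/\|z_j\|)\le\psi(u/0.99)\le e^{-\delta^2(d-1)/400}\,\psi(u). \tag{3.6}$$

Indices with $z_j=0$ contribute no rows. Put $D=a_{j_k}z_{j_k}^T/R$ and $\beta(s)=\mu\psi(s/R)$. Summing (2.2) over $j$ and using (3.2) and (3.6), we find

$$\|g_k(s)-\beta(s)D\|\le J\bigl(e^{-d}+e^{-\delta^2(d-1)/400}\bigr)\beta(t_k).$$

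Here $E_k-\langle D,E_k\rangle D=(I-a_{j_k}a_{j_k}^T)E_k$. Property 2 yields

$$\|E_{k+1}-(I-a_{j_k}a_{j_k}^T)E_k\|\le\Delta .$$

Projectors are nonexpansive, so (3.5) holds for $k+1$.

Since $y_k\le\|X_k\|_F$, (3.5) and (G1) give $\|E_k\|\ge0.98\sqrt d\,\|X_k\|_F$. Dividing by $\|Z\|\le1.01\sqrt{Ld}$ proves (i).

**Arbitrary distributions.** Let $x_\star$ have the given distribution. Independently, draw a Haar orthogonal matrix $U$ of order $n$, and a number $\ell$ distributed as the norm of a standard Gaussian vector in $\mathbb R^n$. Then $Z=\ell Ux_\star/\|x_\star\|$ is standard Gaussian. The admissible runs for $(AU,x_\star)$ and for $(A,Z)$ correspond under a rotation and a scaling, which preserve the blocks and the relative errors. By Fubini's theorem, we can fix $U$, $\ell$ and the filter rows so that the good event has probability at least $1-1/n$ over $x_\star$ alone. The matrix $AU$ has all the required properties. □

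By (3.3), every block after the first in this induction contains at least $n$ distinct link rows. The slow progress comes from the imbalance (3.6) within the blocks.

## 4 Lower bounds for the FDBK method

We begin with matrices whose singular values are almost equal.

**Theorem 4.1** *For each $\delta\in(0,1/2]$ there are constants $c,C>0$ and arbitrarily large $n$ with the following property. For every distribution of $x_\star$ on $\mathbb R^n\setminus\{0\}$, there is $A\in\mathbb R^{m\times n}$ with unit rows, $m\le n^C$ and $\mathrm{cond}(A)\le1+1/n$ such that, with probability at least $1-1/n$:*

*(i) every $\delta$-admissible run has $\mathrm{RSE}_k\ge0.4$ for all $k\le cn/\ln n$;*

*(ii) the GBK step (1.3), with any threshold allowed in Step 1, gives $x_1=x_\star$.*

*Proof* Let $L=2N$, and let $u_1,\dots,u_N,v_1,\dots,v_N$ be an orthonormal basis. Use this basis as the $h_l$, so that $H=I$. Let $Q$ project onto the span of the $v_j$, and put

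$$a_1=\frac{u_1+v_1}{\sqrt2},\qquad a_j=\frac{u_{j-1}+u_j+v_j}{\sqrt3}\quad(2\le j\le N).$$

Take $j_k=k$ and $T=\lfloor\delta^2L/2000\rfloor$. The Gram matrix of the $a_j$ is tridiagonal, with off-diagonal entries $1/\sqrt6,1/3,1/3,\dots$, and has spectral norm at most $2$.

Let $Y_k=X_k^Ta_k$. Then

$$X_k=Q-\sum_{i<k}a_iY_i^T,\qquad Y_{k+1}=Qa_{k+1}-(a_k^Ta_{k+1})Y_k .$$

The last two terms are orthogonal, because $Y_k\in\operatorname{span}(v_1,\dots,v_k)$. Hence $y_1^2=1/2$, $y_2^2=5/12$ and $y_{k+1}^2=1/3+y_k^2/9$ for $k\ge2$. In particular,

$$3/8\le y_k^2\le1/2 .$$

For $j\ne k$, the vector $X_k^Ta_j$ equals $Qa_j$ if $j>k$, zero if $j=k-1$, and $-(a_j^Ta_{j+1})Y_{j+1}$ if $j<k-1$. Its squared norm is at most $1/3\le\frac89y_k^2$, which proves (C1) with $p=2$. Condition (C2) follows from $\|X_k^Th_l\|\le1\le2y_k$, and (C4) is clear. For (C3),

$$\|(I-Q)X_k\|_F^2\le\Bigl\|\sum_{i<k}a_iY_i^T\Bigr\|_F^2\le2\sum_{i<k}y_i^2\le T\le\frac{\delta^2Ly_k^2}{625}.$$

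Finally, $\|X_k\|_F^2=N-\sum_{i<k}y_i^2\ge0.49L$. Theorem 3.1 gives the result, since $T\ge cn/\ln n$. □

These systems are otherwise easy. A single step (1.4) with the full residual $\eta_0=r_0$ already gives $\mathrm{RSE}_1=O(n^{-2})$.

We now treat general condition numbers and tolerances.

**Theorem 4.2** *For each $\delta\in(0,1/2]$ there is $\varepsilon_0>0$ such that, for each $p_0\ge1$, there are constants $c,C>0$ and arbitrarily large $n$ with the following property. For every $\kappa\in[1,n^{p_0}]$ and every distribution of $x_\star$ on $\mathbb R^n\setminus\{0\}$, there is $A\in\mathbb R^{m\times n}$ with unit rows, $m\le n^C$ and $|\mathrm{cond}(A)/\kappa-1|\le1/n$ such that, with probability at least $1-1/n$:*

*(i) for every $\delta$-admissible run and every $\varepsilon\in[n^{-p_0},\varepsilon_0]$, the first index $k_\varepsilon$ with $\mathrm{RSE}_{k_\varepsilon}\le\varepsilon$ satisfies*

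$$\frac{c}{\ln n}\,\chi(A)\ln\frac1\varepsilon\ \le\ k_\varepsilon\ \le\ \Bigl\lceil\frac1{\delta^2}\,\chi(A)\ln\frac1\varepsilon\Bigr\rceil ; \tag{4.1}$$

*(ii) the GBK step (1.3), with any threshold allowed in Step 1, gives $x_1=x_\star$.*

*Proof* The upper bound is Property 1. For the lower bound we build a periodic chain in which a fixed fraction of all directions decays slowly.

Let $\alpha$ and $\sigma_0$ be small absolute constants, and put $\sigma=\sigma_0/\kappa$ and $N=\lfloor\delta^2L/3125\rfloor$. In this proof, $o(1)$ denotes a quantity that tends to zero as $\alpha$, $\sigma_0$ and $1/N$ tend to zero, uniformly in everything else.

**The vectors.** Take an orthonormal basis of $\mathbb R^L$ containing vectors $u_j$ and $v_j$ indexed modulo $N$. Let the $h_l$ be the $2N$ vectors $(u_j\pm v_j/\kappa)/\sqrt{1+\kappa^{-2}}$ together with the remaining basis vectors. The eigenvalues of $H$ are $2\kappa^2/(1+\kappa^2)$, $2/(1+\kappa^2)$ and $1$. Thus

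$$\mathrm{cond}(H)=\kappa^2,\qquad\lambda_{\min}(H)\ge\kappa^{-2}. \tag{4.2}$$

Fix a smooth even real function $B$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define real numbers $f_l$ by

$$\sum_{l\in\mathbb Z}f_le^{\mathrm il\vartheta}=(1-e^{\mathrm i\vartheta})\bigl(1-B(\vartheta/\alpha)\bigr),\qquad|\vartheta|\le\pi .$$

The function $(1-e^{\mathrm i\vartheta})B(\vartheta/\alpha)$ has $L^1$ norm $O(\alpha^2)$, and its second derivative has $L^1$ norm $O(1)$. Its Fourier coefficients are therefore $O(\min\{\alpha^2,l^{-2}\})$, and

$$|f_0-1|+|f_1+1|+\sum_{l\ne0,1}|f_l|=O(\alpha).$$

Let $a_j$ be the normalization of $\sum_lf_lu_{j+l}+\sigma v_j$, and take $J=N$ and $j_k\equiv k\pmod N$. The numbers $G_l=a_j^Ta_{j+l}$ do not depend on $j$, and

$$G_0=G_N=1,\qquad G_1=G_{N-1}=-\tfrac12+o(1),\qquad\sum_{l=2}^{N-2}|G_l|=o(1). \tag{4.3}$$

In particular, the Gram matrix of $a_1,\dots,a_N$ has spectral norm at most $3$.

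Let $\Lambda$ be the set of $N$th roots of unity $e^{\mathrm i\vartheta}$ with $|\vartheta|\le\alpha$. For large $N$ we have $|\Lambda|\ge\alpha N/4$. Put $\lambda=(v_j^Ta_j)^2=(\frac12+o(1))\sigma^2$. The Fourier series above vanishes for $|\vartheta|\le\alpha$, so

$$\sum_{l=0}^{N-1}\zeta^la_{j+l}=\sqrt\lambda\sum_{l=0}^{N-1}\zeta^lv_{j+l}\qquad(\zeta\in\Lambda). \tag{4.4}$$

**One slow mode for each $\zeta\in\Lambda$.** For complex $s$ with $|s|\le4\lambda$, let

$$\Phi(s)=\sum_{l=1}^NG_l\,\zeta^le^{-sl/N}.$$

By (4.4), $\Phi(0)=\lambda$. By (4.3), $\Phi'(s)=-\frac12+o(1)$, the main contributions coming from $l=N$ and $l=N-1$. Hence $s\mapsto s+2\Phi(s)$ is a contraction of the disc into itself, and $\Phi$ has a unique zero there:

$$s=s_\zeta=(2+o(1))\lambda=(1+o(1))\sigma^2 .$$

Put $z=z_\zeta=\zeta e^{-s/N}$, so that $e^{-2\sigma^2/N}\le|z|<1$. Define

$$w_k=\sum_{i\ge k}z^ia_i=\frac{z^k}{1-z^N}\sum_{l=0}^{N-1}z^la_{k+l}. \tag{4.5}$$

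Then $a_k^Tw_k=z^k\bigl(1+\Phi(s)/(1-z^N)\bigr)=z^k$, and therefore

$$(I-a_ka_k^T)w_k=w_{k+1}. \tag{4.6}$$

For $1\le l\le N-1$, splitting the series (4.5) at $i=k+l$ gives

$$a_{k+l}^Tw_k=z^{k+l}\Bigl(1+\sum_{i=1}^lG_iz^{-i}\Bigr).$$

By (4.3), the bracket is $\frac12+o(1)$ for $l\le N-2$ and $o(1)$ for $l=N-1$. Thus

$$|a_j^Tw_k|\le0.6\,|a_k^Tw_k|\qquad(j\not\equiv k). \tag{4.7}$$

Next, $|z^l-\zeta^l|\le e^{|s|}-1=(1+o(1))|1-z^N|$ for $0\le l<N$. By (4.4) and (4.5), every $u$-coordinate of $w_k$ has modulus at most $2|z|^k$, and every $v$-coordinate has modulus at most $|z|^k/\sigma$. Hence

$$|h_l^Tw_k|\le(2+1/\sigma_0)\,|a_k^Tw_k| . \tag{4.8}$$

**Combining the modes.** Let $W_k$ be the matrix with columns $(1-z^N)w_k/(z\sqrt{\lambda N})$, one for each $\zeta\in\Lambda$. The columns of $W_1$ are

$$(\lambda N)^{-1/2}\sum_{l=0}^{N-1}z_\zeta^l\,a_{1+l}.$$

By (4.4), they become orthonormal when each $z_\zeta$ is replaced by $\zeta$. We bound the difference by the power series argument of Duffin and Eachus [5]. In the expansion

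$$z_\zeta^l-\zeta^l=\sum_{i\ge1}\frac1{i!}\Bigl(\frac lN\Bigr)^i\zeta^l(-s_\zeta)^i,$$

each term is the Fourier matrix $(\zeta^l)_{l,\zeta}$, of spectral norm $\sqrt N$, multiplied by diagonal matrices on both sides. So $(z_\zeta^l-\zeta^l)_{l,\zeta}$ has spectral norm at most $3\lambda\sqrt N$. The resulting change in $W_1$ has spectral norm at most $3\sqrt{3\lambda}=o(1)$. All singular values of $W_1$ therefore lie in $[0.9,1.1]$.

Let $Q=W_1W_1^\dagger$. This projector is real, since $z_{\bar\zeta}=\overline{z_\zeta}$, and its rank is $|\Lambda|\le L/2$. By (4.6), $X_k=W_kW_1^\dagger$. For every real vector $x$ it follows that

$$\|x^TW_k\|/1.1\le\|X_k^Tx\|\le\|x^TW_k\|/0.9 . \tag{4.9}$$

**The chain conditions.** From (4.7)–(4.9), and from the entries of $a_k^TW_k$, we obtain

$$\|X_k^Ta_j\|\le0.75\,y_k\ \ (j\not\equiv k),\qquad\|X_k^Th_l\|\le1.25\,(2+1/\sigma_0)\,y_k,$$

$$y_i\le1.25\,y_k\ \ (i\ge k),\qquad y_k\ge\sigma N^{-1/2}e^{-2\sigma^2k/N}.$$

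Given $k$, choose $k'\equiv1\pmod N$ with $k\le k'<k+N$. Each $w_{k'}$ is a multiple of $w_1$, so $(I-Q)X_{k'}=0$. Hence

$$\|(I-Q)X_k\|_F^2\le\|X_k-X_{k'}\|_F^2\le3\sum_{k\le i<k'}y_i^2\le5Ny_k^2\le\frac{\delta^2Ly_k^2}{625},$$

which is (C3). The spanning condition in (C4) holds because the range of $Q$ lies in the span of the $a_j$.

Take $T=\lfloor p_0N\ln n/(8\sigma^2)\rfloor$. Since $\kappa\le n^{p_0}\le L^{2p_0}$, the quantities $T$, $1/y_k$ for $k\le T$, and $1/\lambda_{\min}(H)$ are at most $L^{4p_0+2}$ for large $L$. We thus have a $(\delta,p)$-chain, with $p$ depending only on $p_0$.

**The error.** By cyclic symmetry, $\|w_k\|=|z|^{k-1}\|w_1\|$. With (4.9), this gives

$$\|X_k\|_F^2\ge\tfrac12|\Lambda|\,e^{-4\sigma^2k/N}.$$

Theorem 3.1 now yields (ii), the stated condition number, and

$$\mathrm{RSE}_k\ge c_0\,e^{-4\sigma^2k/N}\quad(k\le T),\qquad c_0=\alpha\delta^2/30000 .$$

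Put $\varepsilon_0=c_0^2/2$. If $\varepsilon\in[n^{-p_0},\varepsilon_0]$ and $k\le N\ln(1/\varepsilon)/(8\sigma^2)$, then $k\le T$ and $\mathrm{RSE}_k\ge c_0\sqrt\varepsilon>\varepsilon$. Finally, (3.1) and (4.2) give $\chi(A)\le2n\kappa^2$. Hence $N/(8\sigma^2)\ge c\,\chi(A)/\ln n$, which proves (4.1). □

## 5 Conclusions

On overdetermined systems with polynomially many unit rows, the bound of Chen and Huang for the FDBK method is optimal up to a factor $O(\ln n)$, even when the solution is random. This holds throughout the ranges of condition numbers and tolerances in Theorem 4.2. On the same systems, one exact block projection finds the solution. Randomizing or adapting the greedy parameter within a fixed compact subset of $(0,1)$ does not close this gap, and neither does any reweighting allowed in Algorithm 1.

A substantially better guarantee on this class of systems must therefore use information beyond the singular values, the row norms and the distribution of the solution. Our results do not cover nearly square matrices, relaxed steps or momentum, and they do not determine the iteration count on Gaussian matrices.
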